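\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cvd}{\overset{d}{\rightarrow}}
\newcommand{\halmos}{\mbox{}\hfill$\Box$}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Estimating the order flow response function:\\ a short proof of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delattre, Robert and Rosenbaum estimate the response function $h$ of a Brownian Cox process by ranking local counts, and state functional central limit theorems for this estimator and its inverse. We give a short proof, based on one It\^o identity and one monotonicity inequality, under weaker rate conditions. When $h(0)=0$, we obtain both theorems exactly as stated. When $h(0)>0$, we obtain the first one above the level $h(0)$, and the second one away from the origin, or up to the origin under a mild bound on the number of bins. We show that the original statements are false if these restrictions are dropped.
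\end{abstract}

\section{Introduction}

\subsection{Why does ranking the counts work?}

In the model of Delattre, Robert and Rosenbaum \cite{DRR}, limit orders arrive at a rate proportional to $h(Y_t)$. Here $h$ is an unknown increasing function and $Y_t$ is the fractional part of an unobserved Brownian price. Since $Y_t$ is uniform, $h$ is the quantile function of $h(Y_t)$. One may therefore estimate $h$ by cutting $[0,T]$ into short bins and sorting the normalized counts. The main result of \cite{DRR}, its Theorem 1, is a functional central limit theorem at rate $\sqrt T$ for the corresponding estimator of $h^{-1}$. Its Theorem 2 is the counterpart for $h$.

The only earlier proof we know of is the original one. It splits the path of $Y$ into regenerative cycles. It then uses the central limit theorem for regenerative processes, moment estimates for renewal counts and stopped random walks, moments of the maximal Brownian local time, and theorems on composition and inversion in the Skorohod space. Two discretization errors are bounded separately, at a fixed level.\footnote{We refer throughout to the arXiv version of \cite{DRR}. Its Lemma 1 treats these errors at a fixed level, and its Lemma 2 proves tightness for the occupation process of $Y$ only. Proposition \ref{approx} below gives the uniform bound needed to pass from that process to the estimator.} The proof below needs none of this.

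\subsection{Ideas for the proof}

The argument rests on two observations.

First, a periodic function with mean zero has a periodic second primitive, to which It\^o's formula applies. At time $T$, the resulting identity gives both tightness and the Gaussian limit of the occupation times of $Y$. At the end of one cycle, the same identity shows that the covariance is the one defined in \cite{DRR}, and that it is an explicit polynomial in $h^{-1}$.

Second, outside a proportion $o(T^{-1/2})$ of the bins, the normalized count is within $o(T^{-1/2})$ of $h(Y_s)$ throughout the bin. The exceptional bins do not depend on the level at which distribution functions are evaluated. Monotonicity therefore controls the discretization error at all levels at once. Both theorems then follow from the mean value theorem.

These devices are classical, and our contribution is the short route they give here. The martingale method is that of Bhattacharya \cite{Bh}; for empirical distribution functions of diffusions, see Kutoyants \cite{Ku} and van der Vaart and van Zanten \cite{VZ}. The convergence in Proposition \ref{occ} is an integrated form of Bolthausen's theorem on Brownian local time on the circle \cite{Bo}, which we do not use. The monotonicity inequality is the usual one bounding the L\'evy distance by the distance in probability. Related comparisons between local estimates and the occupation measure of a latent process are made for volatility in \cite{LTT,CTV}. The inversion step follows the idea of Vervaat \cite{Ve}. From \cite{DRR} we keep the oracle estimator, the second moment criterion for tightness, and the list of the sources of error within a bin.

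\subsection{Organization of the paper}

Section \ref{mod} sets out the model, Section \ref{prop} treats the occupation times of $Y$, and Section \ref{stat} compares them with the counts. The theorems are stated in Section \ref{thh} and applied to the efficient price in Section \ref{price}. Section \ref{counter} explains the restrictions needed when $h(0)>0$, and Section \ref{conclu} concludes. Section \ref{proofs} contains the proofs.

\section{The model}\label{mod}

Let $P_t=P_0+\sigma W_t$, where $\sigma>0$, $W$ is a standard Brownian motion, and $P_0$ is independent of $W$ and uniform on $[p_0,p_0+1)$ for some $p_0\in\mathbb N$. For every $t$, the fractional part $Y_t=P_t-\lfloor P_t\rfloor$ is uniform on $[0,1)$. Given the path of $P$, the order flow $N$ is a Poisson process with intensity $\mu_Th(Y_t)$. It is observed on $[0,T]$, and this interval is divided into $k_T$ bins of length $\Delta=T/k_T$. The quantities $\mu_T$ and $k_T$ are deterministic, and all limits are taken as $T\to\infty$.

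\paragraph{Assumption H1: Response function}
The map $h:[0,1)\to\mathbb R_+$ is continuously differentiable, $0<c_1\le h'\le c_2$ for some constants $c_1,c_2$, and $\int_0^1h=1$.

\paragraph{Assumption H2: Asymptotic setting}
We have
$$\frac{T^2\log T}{k_T}\to0\qquad\text{and}\qquad\frac{k_T\log T}{\mu_T}\to0.$$

Assumption H1 is that of \cite{DRR}. Assumption H2 is weaker than the conditions imposed there, which are $T^{5/2+\varepsilon}/\mu_T\to0$, $T^{p+1/2}/k_T^{p/2}\to0$ and $k_T\sqrt T/\mu_T\to0$ for some $\varepsilon,p>0$. Indeed, the second of these means that $T^{2+1/p}/k_T\to0$.

We put $b=h(1^-)$ and
$$H(t)=\int_0^1\I_{\{h(x)\le t\}}\,dx,\qquad t\in\mathbb R.$$
This is the function written $h^{-1}$ in \cite{DRR}. It is the inverse of $h$ on $[h(0),b)$, and equals $0$ to the left and $1$ to the right of this interval. It is Lipschitz with constant $1/c_1$.

\section{Occupation times of the process $Y_t$}\label{prop}

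Let $f$ be a bounded Borel function on $[0,1)$, extended to $\mathbb R$ with period one. Write $\bar f=\int_0^1f$ and $\|f\|_1=\int_0^1|f|$. Let $\tau=\inf\{t:|\sigma W_t|=1\}$, so that $\E[\tau]=1/\sigma^2$, and set
$$S_T(f)=\frac1{\sqrt T}\int_0^T\big(f(Y_s)-\bar f\big)ds,\qquad
Z(f)=\int_0^\tau\big(f(\sigma W_s)-\bar f\big)ds.$$

\begin{lemma}\label{ito}
For $T\ge1$, we have $\E[S_T(f)^2]\le c\|f\|_1^2$, where $c$ depends only on $\sigma$. Moreover, $Z(f)$ is centered and $S_T(f)\cvd N\big(0,\sigma^2\E[Z(f)^2]\big)$.
\end{lemma}

We apply this to $f_t=\I_{\{h\le t\}}$. For $t\in\mathbb R$, define
$$H_T(t)=\frac1T\int_0^T\I_{\{h(Y_s)\le t\}}\,ds,\qquad
\alpha_T(t)=\sqrt T\big(H_T(t)-H(t)\big)=S_T(f_t).$$
The covariance function of \cite{DRR} is $\rho(t_1,t_2)=\E[Z(f_{t_1})Z(f_{t_2})]$.

\begin{proposition}\label{occ}
Under H1, $\alpha_T$ is almost surely continuous and zero outside $(0,b)$. Moreover, $\alpha_T\cvd\sigma G$ in $C[0,b]$, where $G$ is a continuous centered Gaussian process with covariance $\rho$.
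\end{proposition}

Although the theorems do not require it, we also obtain a closed form for $\rho$. For $u=H(t_1)\le v=H(t_2)$,
\begin{equation}\label{rho}
\rho(t_1,t_2)=\frac{u(1-v)}{3\sigma^4}\Big(v(1-u)-2(v-u)^2\Big).
\end{equation}

\section{The estimators of the response function and its inverse}\label{stat}

For an interval $I=(r,r+\Delta]$, let $\theta_I=(N_{r+\Delta}-N_r)/(\mu_T\Delta)$. We write $\theta_j$ when $I$ is the bin $I_j=((j-1)\Delta,j\Delta]$. Replacing the unknown $\mu_T$ by $N_T/T$ gives the observable quantities
$$\hat\theta_j=\frac{\theta_j}{m_T},\qquad\text{where}\quad m_T=\frac{N_T}{\mu_TT}.$$
We set $\hat\theta_j=0$ if $N_T=0$. With $\hat\theta_{(1)}\le\dots\le\hat\theta_{(k_T)}$ the ranked values, the estimators of \cite{DRR} are
$$\hat h(u)=\hat\theta_{(\lfloor uk_T\rfloor+1)},\quad u\in[0,1),\qquad
\hat H(t)=\frac1{k_T}\sum_{j=1}^{k_T}\I_{\{\hat\theta_j\le t\}}.$$
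The second one is written $\hat h^{-1}$ there. Its oracle version is
$$\hat H_e(t)=\frac1{k_T}\sum_{j=1}^{k_T}\I_{\{\theta_j\le t\}}.$$

\begin{proposition}\label{approx}
Under H1 and H2, $R_T=\sqrt T\,\sup_{t\in\mathbb R}|\hat H_e(t)-H_T(t)|$ tends to zero in probability.
\end{proposition}

\section{Limit theorems for the response function}\label{thh}

For a compact interval $K$, let $D(K)$ be the Skorohod space with the $J_1$ topology. As in \cite{DRR}, convergence in $D[0,a)$ means convergence in $D([0,a'])$ for all $0<a'<a$.

\begin{theorem}\label{th1}
Assume H1 and H2. Let $K\subset[0,b)$ be a compact interval, and if $h(0)>0$ suppose that $h(0)\notin K$. Then
$$\sqrt T\big(\hat H(\cdot)-H(\cdot)\big)\cvd\sigma G(\cdot)-(\cdot)H'(\cdot)\int_0^b\sigma G(v)\,dv$$
in $D(K)$, where $H'(t)=1/h'(h^{-1}(t))$ for $t\ge h(0)$ and $H'(t)=0$ for $t<h(0)$. In particular, if $h(0)=0$, the convergence holds in $D[0,b)$.
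\end{theorem}

\begin{theorem}\label{th2}
Assume H1 and H2. Then
$$\sqrt T\big(\hat h(\cdot)-h(\cdot)\big)\cvd-h'(\cdot)\,\sigma G\big(h(\cdot)\big)+h(\cdot)\int_0^b\sigma G(v)\,dv$$
in $D(K)$ for every compact interval $K\subset(0,1)$. The convergence holds in $D[0,1)$ if $h(0)=0$ or if $k_T\log k_T/\mu_T\to0$.
\end{theorem}

When $h(0)=0$, these are Theorems 1 and 2 of \cite{DRR}, under weaker rate conditions. The statements in \cite{DRR} do not single out the case $h(0)>0$, but Section \ref{counter} shows that they must be amended in that case. Note that $k_T\log k_T/\mu_T\to0$ follows from H2 whenever $k_T$ grows at most polynomially in $T$.

\section{Application to the efficient price}\label{price}

Fix $t>0$. The estimator of $Y_t$ proposed in \cite{DRR} is $\widehat{Y_t}=\hat H(\theta_{(t-\Delta,t]}/m_T)$. We recover Corollary 1 of that paper, with an explicit variance.

\begin{corollary}\label{cor}
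Under H1 and H2, for any value of $h(0)$,
$$\sqrt T\big(\widehat{Y_t}-Y_t\big)\cvd\sigma G\big(h(Y_t)\big),$$
where $G$ and $Y_t$ are independent. Given $Y_t$, the limit is centered Gaussian with variance $Y_t^2(1-Y_t)^2/(3\sigma^2)$.
\end{corollary}

\section{Two counterexamples when $h(0)>0$}\label{counter}

Let $h$ satisfy H1 with $h(0)>0$, for instance $h(u)=u+1/2$.

Theorem \ref{th1} fails at $t=h(0)$. At this level $H(t)=0$, so $\sqrt T(\hat H(t)-H(t))$ is nonnegative. Since $G(t)=0$, the proposed limit would be
$$-\frac{h(0)}{h'(0)}\int_0^b\sigma G(v)\,dv.$$
This variable is centered Gaussian. It is not degenerate, because $\int_0^b\alpha_T=-S_T(h)$ and the variance \eqref{varZ} below is positive for $f=h$. Hence it is not a limit in law of nonnegative variables. By \eqref{mass} and \eqref{exp}, the true limit is its positive part.

Theorem \ref{th2} can fail at $u=0$ if there are too many bins. Take $k_T=\lceil e^{T^3}\rceil$ and $\mu_T=Tk_T$, which satisfy all the rate conditions of \cite{DRR}. Given $P$, the counts are independent Poisson variables with means at most $bT^2$. The probability that no bin is empty is thus at most $\exp(-k_Te^{-bT^2})$, which tends to zero. Therefore $\PP[\hat h(0)=0]\to1$, and $\hat h(0)$ is not even consistent.

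\section{Conclusion}\label{conclu}

At the scale $T^{-1/2}$, the empirical distribution function of the oracle counts is that of the hidden intensity (Proposition \ref{approx}), whose fluctuations are given by It\^o's formula (Proposition \ref{occ}). The limit theorems of \cite{DRR}, amended at the lower endpoint when $h(0)>0$, are first order expansions of these two facts.

\section{Proofs}\label{proofs}

Besides basic stochastic calculus and weak convergence, we use three textbook facts. See \cite{RY}, and \cite[Chapter 2]{BLM} for the Poisson bound.
\begin{itemize}
\item[(F1)] It\^o's formula for $g(X_0+\sigma W_t)$ holds when $g$ is $\mathcal C^1$ with Lipschitz derivative. (This follows from the $\mathcal C^2$ case by mollification.)
\item[(F2)] Kolmogorov's criterion: if processes $X_T$ on $[0,b]$ satisfy $X_T(0)=0$ and $\E[|X_T(t)-X_T(s)|^2]\le c|t-s|^2$ with $c$ independent of $T$, then they have continuous modifications, whose laws are tight in $C[0,b]$.
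\item[(F3)] For $x>0$ and $Q$ a Poisson variable with mean $\lambda$,
$$\PP\big[\sup_{s\le\Delta}|W_s|>x\big]\le2e^{-x^2/(2\Delta)},\qquad
\PP\big[|Q-\lambda|>x\big]\le2e^{-x^2/(2(\lambda+x))}.$$
\end{itemize}

\subsection{Proofs of Lemma \ref{ito} and Proposition \ref{occ}}

Let $\varphi$ be the primitive of $f-\bar f$ such that $\int_0^1\varphi=0$, and let $g(x)=\int_0^x\varphi$. Both functions have period one, and $g$ vanishes on $\mathbb Z$. Since $\varphi$ has a zero in $[0,1]$, both are bounded by $2\|f\|_1$. For $X=P$ or $X=\sigma W$, (F1) gives
\begin{equation}\label{key}
\int_0^t\big(f(X_s)-\bar f\big)ds=\frac2{\sigma^2}\big(g(X_t)-g(X_0)\big)-\frac2\sigma\int_0^t\varphi(X_s)\,dW_s.
\end{equation}

Take first $X=P$ and $t=T$. With $M_T=T^{-1/2}\int_0^T\varphi(P_s)\,dW_s$, we get
$$\Big|S_T(f)+\frac2\sigma M_T\Big|\le\frac{8\|f\|_1}{\sigma^2\sqrt T},\qquad\E[M_T^2]\le4\|f\|_1^2.$$
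This proves the moment bound of the lemma. Applied to $\varphi^2$, that bound shows that the bounded variables $V_T=T^{-1}\int_0^T\varphi^2(P_s)\,ds$ tend to $\int_0^1\varphi^2$ in probability. For $\lambda\in\mathbb R$, the exponential local martingale associated with $i\lambda M_T$ is bounded, so
\begin{equation}\label{expmart}
\E\big[\exp\big(i\lambda M_T+\lambda^2V_T/2\big)\big]=1.
\end{equation}
By bounded convergence, $\E[e^{i\lambda M_T}]\to\exp(-\frac{\lambda^2}2\int_0^1\varphi^2)$. Hence $S_T(f)\cvd N(0,4\sigma^{-2}\int_0^1\varphi^2)$.

Take now $X=\sigma W$ and $t=\tau$. The terms in $g$ vanish, so $Z(f)=-\frac2\sigma\int_0^\tau\varphi(\sigma W_s)\,dW_s$. Since $\E[\tau]<\infty$, this variable is centered, whatever $f$. In particular $\E[Z(\varphi^2)]=0$, and the It\^o isometry gives
\begin{equation}\label{varZ}
\E[Z(f)^2]=\frac4{\sigma^2}\,\E\Big[\int_0^\tau\varphi^2(\sigma W_s)\,ds\Big]=\frac4{\sigma^2}\,\E[\tau]\int_0^1\varphi^2=\frac4{\sigma^4}\int_0^1\varphi^2.
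\end{equation}
This proves Lemma \ref{ito}.

As $S_T$ and $Z$ are linear, the lemma and the Cram\'er--Wold device give the convergence of the finite dimensional distributions of $\alpha_T$. Almost surely, $\alpha_T$ vanishes outside $(0,b)$, and
$$\E\big[|\alpha_T(t)-\alpha_T(s)|^2\big]\le c\|f_t-f_s\|_1^2\le c\,c_1^{-2}|t-s|^2.$$
So (F2) applies. Being right continuous, $\alpha_T$ is indistinguishable from its continuous modification. Proposition \ref{occ} follows.\halmos

\medskip
Let $w_T(\delta)=\sup_{|t-s|\le\delta}|\alpha_T(t)-\alpha_T(s)|$, where $s$ and $t$ range over $\mathbb R$. We shall use tightness in the form
\begin{equation}\label{equi}
\sup_t|\alpha_T(t)|=O_P(1),\qquad w_T(\delta_T)=o_P(1)\ \text{ whenever }\ \delta_T=o_P(1).
\end{equation}

\subsection{Proof of Proposition \ref{approx}}

Fix $\varepsilon\in(0,1)$, and for $T\ge1$ put $\eta=\varepsilon/\sqrt T$ and $C=1+2c_2$. Call $I=(r,r+\Delta]\subset[0,T]$ \emph{bad} if $|\theta_I-h(Y_s)|>C\eta$ for some $s\in I$. Let $h_I=\Delta^{-1}\int_Ih(Y_s)\,ds$. Given $P$, the count $\mu_T\Delta\theta_I$ is Poisson with mean $\mu_T\Delta h_I\le\mu_T\Delta b$. So by (F3),
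\begin{equation}\label{pois}
\PP\big[|\theta_I-h_I|>\eta\big]\le2\exp\Big(-\frac{\varepsilon^2\mu_T}{2(b+1)k_T}\Big).
\end{equation}
If $Y_r\in(\eta,1-\eta)$ and $\sup_{s\in I}|P_s-P_r|\le\eta$, then $P$ meets no integer during $I$, so that $|h_I-h(Y_s)|\le2c_2\eta$ on $I$. Therefore, by (F3), \eqref{pois} and H2,
\begin{equation}\label{bad}
\PP[I\text{ is bad}]\le2\eta+2\exp\Big(-\frac{\varepsilon^2k_T}{2\sigma^2T^2}\Big)+2\exp\Big(-\frac{\varepsilon^2\mu_T}{2(b+1)k_T}\Big)=\frac{2\varepsilon+o(1)}{\sqrt T}.
\end{equation}
The proportion $\beta$ of bad bins thus satisfies $\E[\sqrt T\beta]\le2\varepsilon+o(1)$.

If $I_j$ is not bad, then for all $s\in I_j$ and all $t\in\mathbb R$,
$$\I_{\{h(Y_s)\le t-C\eta\}}\le\I_{\{\theta_j\le t\}}\le\I_{\{h(Y_s)\le t+C\eta\}}.$$
Averaging over $s\in[0,T]$ gives
$$H_T(t-C\eta)-\beta\le\hat H_e(t)\le H_T(t+C\eta)+\beta.$$
Since $H_T=H+\alpha_T/\sqrt T$ and $H$ is Lipschitz, we obtain
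$$R_T\le C\varepsilon/c_1+w_T(C\eta)+\sqrt T\beta.$$
Let $\delta>0$. For $\varepsilon\le c_1\delta/C$, \eqref{equi} and Markov's inequality give $\limsup_T\PP[R_T>3\delta]\le2\varepsilon/\delta$. It remains to let $\varepsilon$ tend to zero.\halmos

\subsection{Proofs of Theorem \ref{th1} and Theorem \ref{th2}}

In each case we show that the normalized error is a continuous linear function of $\alpha_T$, up to a term which is $o_P(1)$ uniformly on $K$. The $J_1$ distance is at most the uniform distance, so Proposition \ref{occ} then gives the stated convergence.

Given $P$, the variable $m_T$ has mean $T^{-1}\int_0^Th(Y_s)\,ds=\int_0^b(1-H_T)$ and variance at most $b/(\mu_TT)$. Since $\int_0^b(1-H)=\int_0^1h=1$ and $\mu_T\to\infty$,
\begin{equation}\label{mass}
\sqrt T(m_T-1)=-\int_0^b\alpha_T(v)\,dv+o_P(1).
\end{equation}
In particular $m_T\to1$ in probability, and we may work on $\{m_T>0\}$.

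\paragraph{\it Proof of Theorem \ref{th1}.}
We have $\hat H(t)=\hat H_e(m_Tt)$. For $t\in[0,b]$, we also have $|\alpha_T(m_Tt)-\alpha_T(t)|\le w_T(b|m_T-1|)$. By Proposition \ref{approx} and \eqref{equi}, uniformly on $[0,b]$,
\begin{equation}\label{exp}
\sqrt T\big(\hat H(t)-H(t)\big)=\alpha_T(t)+\sqrt T\big(H(m_Tt)-H(t)\big)+o_P(1).
\end{equation}
The function $H$ is $\mathcal C^1$ on a compact neighborhood of $K$ in $[0,b)$. By the mean value theorem and \eqref{mass}, the right side of \eqref{exp} equals
$$\alpha_T(t)-tH'(t)\int_0^b\alpha_T(v)\,dv+o_P(1),$$
uniformly on $K$.\halmos

\paragraph{\it Proof of Theorem \ref{th2}.}
Let $K\subset[0,1)$ be a compact interval. All remainders below are uniform in $u\in K$. Put $x_u=m_T\hat h(u)$, the value of rank $\lfloor uk_T\rfloor+1$ among the $\theta_j$, and $y_u=H(x_u)$. Then $\hat H_e(x_u^-)\le u<\hat H_e(x_u)$. As $H_T$ is continuous, both bounds lie within $R_T/\sqrt T$ of $H_T(x_u)$, and hence so does $u$. That is,
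\begin{equation}\label{inv}
\big|\sqrt T(y_u-u)+\alpha_T(x_u)\big|\le R_T.
\end{equation}
In particular $y_u-u=O_P(T^{-1/2})$. With probability tending to one, we thus have $y_u<1$ for all $u\in K$, and then $h(y_u)=\max(x_u,h(0))$. This gives $x_u=h(y_u)+o_P(T^{-1/2})$ in each of the three cases of the theorem:
\begin{itemize}
\item If $h(0)=0$, then $x_u\ge h(0)$ always.
\item If $0\notin K$, then with probability tending to one $y_u>0$ on $K$, so that $x_u>h(0)$.
\item If $k_T\log k_T/\mu_T\to0$, we use $h_{I_j}\ge h(0)$ and sum \eqref{pois} over the bins. This shows that $\PP[\min_j\theta_j<h(0)-\varepsilon/\sqrt T]\to0$ for every $\varepsilon\in(0,1)$.
\end{itemize}
It follows that $x_u-h(u)=o_P(1)$, so $\alpha_T(x_u)=\alpha_T(h(u))+o_P(1)$ by \eqref{equi}. The mean value theorem and \eqref{inv} now give
$$\sqrt T\big(x_u-h(u)\big)=h'(u)\sqrt T(y_u-u)+o_P(1)=-h'(u)\,\alpha_T\big(h(u)\big)+o_P(1).$$
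Finally, $m_T(\hat h(u)-h(u))=x_u-h(u)-(m_T-1)h(u)$. By \eqref{mass},
$$\sqrt T\big(\hat h(u)-h(u)\big)=-h'(u)\,\alpha_T\big(h(u)\big)+h(u)\int_0^b\alpha_T(v)\,dv+o_P(1),$$
as required.\halmos

\subsection{Proofs of Formula (\ref{rho}) and Corollary \ref{cor}}

For $f=f_t$ and $u=H(t)$, the function $\varphi$ equals $\min(x,u)-ux-u(1-u)/2$ on $[0,1]$. For $u\le v$, direct integration gives
$$\int_0^1\big(\min(x,u)-ux\big)\big(\min(x,v)-vx\big)dx=\frac{u(1-v)(2v-u^2-v^2)}6.$$
By polarization of \eqref{varZ}, $\rho(t_1,t_2)$ is obtained by subtracting $u(1-u)v(1-v)/4$ and multiplying by $4/\sigma^4$. This is \eqref{rho}.

For the corollary, let $I=(t-\Delta,t]$, which lies in $[0,T]$ for large $T$. Then $\widehat{Y_t}=\hat H_e(\theta_I)$. Since \eqref{bad} holds for every $\varepsilon\in(0,1)$, we have $\theta_I=h(Y_t)+o_P(T^{-1/2})$. Proposition \ref{approx}, the Lipschitz property of $H$ and \eqref{equi} then give
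$$\sqrt T\big(\widehat{Y_t}-Y_t\big)=\alpha_T\big(h(Y_t)\big)+o_P(1).$$
Now start the integrals defining $M_T$ and $V_T$ at time $t$ instead of $0$. This changes them by $o_P(1)$, and \eqref{expmart} then holds conditionally on $Y_t$. Hence $S_T(f)$ is asymptotically independent of $Y_t$ for every $f$. With tightness, we get $(\alpha_T,Y_t)\cvd(\sigma G,Y_t)$, where $G$ and $Y_t$ are independent. The map $(a,y)\mapsto a(h(y))$ is continuous on $C[0,b]\times[0,1)$, which proves the convergence. The conditional variance follows from \eqref{rho} with $u=v=Y_t$.\halmos

\end{document}
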